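\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Limits of Consistent and Robust Estimation under $f$-Separable Bregman Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the minimizer of an $f$-separable Bregman distortion measure is consistent over a whole class of distributions for which it needs no bias correction.
For the Itakura-Saito (IS) distributions of Kobayashi and Watanabe, we show that $f$ must grow at least like the product of all iterated logarithms, $\log z\cdot\log\log z\cdot\log\log\log z\cdots$.
We construct a concave $f$ of exactly this order whose estimator is consistent and asymptotically normal at every IS distribution.
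The lower bound applies to every continuously differentiable scale-invariant loss and rules out a bounded influence function.
We also show that any estimator consistent over the class has unbounded latent bias under an arbitrarily small proportion of remote outliers.
The situation changes for $m\times m$ matrices with $m\ge2$, where the bounded function $(1-e^{-\alpha z})/\alpha$, $\alpha>0$, is Fisher consistent for all matrix IS distributions if and only if $\alpha\le(m-1)/2$.
\end{abstract}

\section{Introduction}
Robust estimators reduce the effect of outliers by weighting the score function \cite{huber}.
The weights usually bias the estimation equation, so that methods such as those based on $\beta$- and $\gamma$-divergences contain a correction integral \cite{basu,gamma}.
The symmetric location model is a classical exception.
There, Huber's estimator needs no correction, targets the center of every symmetric distribution, and has bounded influence and breakdown point $1/2$ \cite{huber}.

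Kobayashi and Watanabe found an asymmetric counterpart of this model \cite{kw}.
They considered $f$-separable distortion measures \cite{shkel} built on the Itakura-Saito (IS) distance, and introduced the IS distributions, which extend the gamma distribution by an arbitrary generator $g$.
They proved that the estimation equation is unbiased for all $f$ and $g$ under an integrability condition.
They also discussed how a bounded $f$ can make the latent bias small, assuming consistency at the target distribution.
Their later work treats general one-dimensional Bregman divergences \cite{kwj} and the inverse divergence \cite{kwinv}.
However, unbiasedness only makes the true parameter a stationary point of the expected objective function, while the estimator is its global minimizer.
To our knowledge, it has not been determined how robust the estimator can be if it is to be consistent without knowledge of $g$.

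In this paper, we find the slowest possible growth of $f$, up to a constant factor.
It is slightly faster than the logarithmic growth that bounded influence would require.
We then prove a lower bound on the latent bias that holds for all estimators.
Thus, the IS class has no analogue of Huber's estimator.
Finally, we show that its matrix version does admit bounded losses, and we determine the exact range of the tuning parameter for the exponential loss.

\section{$f$-separable Bregman distortion measures}
Let $d_\phi(x,\theta)=\phi(x)-\phi(\theta)-\langle x-\theta,\nabla\phi(\theta)\rangle$ be a Bregman divergence and let $f:[0,\infty)\to\mathbb{R}$ be nondecreasing.
For independent observations $x_1,\dots,x_n$ from $p(x|\theta^*)$, the estimator $\hat\theta$ is a global minimizer of
\begin{align*}
L_f(\theta)=\frac1n\sum_{i=1}^n f(d_\phi(x_i,\theta)).
\end{align*}
The two robust families considered in \cite{kw} are
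\begin{align}
f(z)&=\frac{1-e^{-\alpha z}}{\alpha}\qquad(\alpha>0),\label{eq:exp}\\
f(z)&=\frac{(z+a)^\beta-1}{\beta}\qquad(\beta<1).\label{eq:pow}
\end{align}
We take $a>0$, and read \eqref{eq:pow} as $\log(z+a)$ when $\beta=0$.

Each model below has density $g(d_\phi(x,\theta))/C$ with respect to a fixed invariant measure.
The \emph{generator} $g$ is any nonnegative measurable function with normalization constant $0<C<\infty$.
For a continuous loss $\ell$, such as $\ell=f\circ d_\phi$, we write
\begin{align*}
R(\theta)=\E_{p(x|\theta^*)}\left[\ell(X,\theta)-\ell(X,\theta^*)\right].
\end{align*}

\begin{definition}[Universal loss]
The loss is \emph{universal} if $R(\theta)\ge0$ for all $\theta,\theta^*$ and all smooth generators with compact support in $(0,\infty)$.
It is \emph{strictly universal} if $R(\theta)$ exists and is positive for all $\theta\ne\theta^*$ and all generators.
When $\ell=f\circ d_\phi$, we apply the same terms to $f$.
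\end{definition}

Strict universality is Fisher consistency over the whole class.
Universality is a weaker property, and it is necessary for consistency over the class.
Indeed, if $R(\theta)<0$ for some $\theta$ and a compactly supported generator, the uniform law of large numbers shows that $\hat\theta$ eventually stays outside a fixed neighborhood of $\theta^*$.
Our lower bound on $f$ assumes only the weaker property, and our constructions have the stronger one.

\section{Relation to existing consistency results}
\label{sec:related}
If $g$ is nonincreasing, the set $\{x:d_\phi(x,\theta^*)\le z\}$ has the largest probability among sets of the same invariant measure.
Then $d_\phi(X,\theta)$ is stochastically smallest at $\theta=\theta^*$, and no growth condition on $f$ is needed.
Unimodality arguments of this type underlie known consistency results for log-gamma regression \cite{bianco} and for multivariate location and scatter \cite{tatsuoka}.
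The definition of the IS distribution in \cite{kw} does not require a monotone generator, and our lower bounds concern that full class.

Without unimodality, Freedman and Diaconis showed that nonconvex location M-estimators can be inconsistent at symmetric distributions \cite{fd}.
Mizera studied how studentization and tuning constants affect this phenomenon \cite{mizera}.
These are the closest precedents for our lower bound.
In their setting, a convex loss removes the difficulty and retains bounded influence.
For scatter matrices, a similar role is played by geodesically convex losses \cite{dumbgen}.
In the IS class, we will see that every smooth scale-invariant loss with bounded influence fails.
Our positive results do not follow from convexity either: the scalar loss that we construct is not convex in $\log\theta$, and the matrix loss is bounded.

\section{Conditions for universal consistency}
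\subsection{Mahalanobis distance}
For comparison, we begin with $d_{\rm Mah}(\bm x,\bm\theta)=(\bm x-\bm\theta)^{\rm T}\bm\Sigma^{-1}(\bm x-\bm\theta)$ on $\mathbb{R}^d$, where $\bm\Sigma$ is fixed, and the elliptical densities $g(d_{\rm Mah}(\bm x,\bm\theta))/C$.

\begin{proposition}\label{prop:mah}
A nondecreasing $f\in C^1[0,\infty)$ is universal for the elliptical distributions if and only if $z^{d/2}f'(z)$ is nondecreasing.
\end{proposition}

This is an elementary consequence of the mean value property of subharmonic functions, and we claim no novelty for it.
It allows bounded influence in every dimension, and a bounded nonconstant $f$ when $d\ge3$.

\subsection{IS distance}
The Bregman divergence of $\phi(x)=-\log x$ can be written as
\begin{align*}
d_{\rm IS}(x,\theta)=D\left(\log\frac x\theta\right),\qquad D(y)=e^y-1-y.
\end{align*}

\begin{definition}[IS distribution \cite{kw}]
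The IS distribution with generator $g$ and scale parameter $\theta>0$ has density
\begin{align*}
p(x|\theta)=\frac{1}{Cx}\,g(d_{\rm IS}(x,\theta)),\qquad x>0.
\end{align*}
\end{definition}

To state the results, define
\begin{align}
\Lambda(z)=1\quad(0\le z\le e),\qquad \Lambda(z)=\log z\cdot\Lambda(\log z)\quad(z>e).\label{eq:Lambda}
\end{align}
Thus $\Lambda(z)=\log z\cdot\log\log z\cdots$, where the product includes all iterated logarithms that exceed one.
The same product is familiar from universal coding of the integers \cite{rissanen}.

\begin{theorem}\label{thm:lower}
Let $\rho\in C^1(\mathbb{R})$ be nonconstant.
If the loss $\rho(\log(x/\theta))$ is universal for the IS distributions, then it equals $f(d_{\rm IS}(x,\theta))$ for a nondecreasing $f$.
Moreover, there is $c_0>0$ such that, for all sufficiently large $z$,
\begin{align*}
f(z)\ge c_0\Lambda(z),\qquad zf'(z)\ge c_0\Lambda(\log z).
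\end{align*}
\end{theorem}

Whenever the influence function is given by the usual M-estimation formula, it is a nonzero multiple of $f'(d_{\rm IS}(x,\theta^*))(x/\theta^*-1)$.
Since $x/\theta^*-1\ge d_{\rm IS}(x,\theta^*)$ for $x\ge\theta^*$, its magnitude grows at least like
\begin{align*}
\log\log x\cdot\log\log\log x\cdots\qquad(x\to\infty).
\end{align*}
In particular, it is unbounded, even at the gamma distribution.
The next theorem shows that both bounds in Theorem \ref{thm:lower} have the right order.

\begin{theorem}\label{thm:upper}
If $a$ exceeds a sufficiently large absolute constant, then
\begin{align}
f_a(z)=\int_0^{\log(z+a)}\Lambda(t)\,dt\label{eq:fa}
\end{align}
is increasing, concave and strictly universal for the IS distributions.
For $z\ge a$, it satisfies $f_a(z)\le2\Lambda(z)$ and $zf_a'(z)\le2\Lambda(\log z)$.
\end{theorem}

The iterated logarithms arise as follows.
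When $g$ is concentrated near a large value $z$, the IS distribution has two clusters, and the upper one has probability about $1/z$.
The expected loss at $\theta^*$ is $f(z)$.
Moving $\theta$ to the lower cluster reduces the distance to that cluster to zero, while the distance to the upper one becomes exponential in $z$.
With $f(0)=0$, consistency therefore requires approximately $f(e^z)\ge zf(z)$, which is the recursion \eqref{eq:Lambda}.
Theorem \ref{thm:upper} shows that no other generator or displacement forces faster growth.
This obstruction is global.
The second-order condition at $\theta^*$ alone forces only $f(z)\gtrsim\log z$, which would permit bounded influence.

\subsubsection{Example: exponential and power functions}
By Theorem \ref{thm:lower}, \eqref{eq:exp} is not universal for any $\alpha>0$, and \eqref{eq:pow} is not universal for any $\beta\le0$.
If $0<\beta<1$, then \eqref{eq:pow} is strictly universal for all sufficiently large $a$ (Appendix \ref{app:upper}).

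\subsection{Discussion: matrix IS distance}
For positive definite $m\times m$ matrices, $\phi(\bm X)=-\log\det\bm X$ gives the LogDet divergence, or Stein's loss,
\begin{align*}
d_{\rm LD}(\bm X,\bm\Theta)=\tr(\bm X\bm\Theta^{-1})-\log\det(\bm X\bm\Theta^{-1})-m.
\end{align*}

\begin{definition}[Matrix IS distribution]
The matrix IS distribution has density $g(d_{\rm LD}(\bm X,\bm\Theta))/C$ with respect to $\mu(d\bm X)=(\det\bm X)^{-(m+1)/2}d\bm X$.
\end{definition}

The case $m=1$ is the IS distribution.
The generator $g(z)=e^{-kz}$ with $k>(m-1)/2$ gives the Wishart distribution with $2k$ degrees of freedom and mean $\bm\Theta$.

\begin{theorem}\label{thm:matrix}
If $0<\alpha\le(m-1)/2$, the function \eqref{eq:exp} is strictly universal for the matrix IS distributions.
If $\alpha>(m-1)/2$, it is not universal.
\end{theorem}

Hence, for $m\ge2$, the weight $f'$ of a universal loss can decay exponentially.
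By Proposition \ref{prop:mah}, this is impossible for the Mahalanobis distance in any dimension.

\section{Latent bias}
\subsection{Contaminated distribution}
Following \cite{gamma,kw}, let the data come from
\begin{align*}
\tilde p(x)=(1-\varepsilon)p(x|\theta^*)+\varepsilon c(x).
\end{align*}
If the estimator converges to $\tilde\theta$, its latent bias is $\tilde\theta-\theta^*$.
We say that a family of contaminations \emph{recedes} if $d_\phi(X,\theta^*)\to\infty$ in probability under it.
This is the regime in which one hopes for a vanishing latent bias with $\varepsilon$ fixed.

\subsection{IS distance}
Theorem \ref{thm:lower} concerns global minimizers of a fixed loss.
The following bound also covers rules for selecting a root of the estimation equation, data-dependent choices of $f$, and any other estimator.

\begin{theorem}\label{thm:latent}
Let $p(x|\theta^*)$ be any IS density and let $0<\varepsilon<1$.
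For all sufficiently large $\theta$, there is a density $c_\theta$ such that $(1-\varepsilon)p(x|\theta^*)+\varepsilon c_\theta(x)$ is exactly an IS density with parameter $\theta$.
The family $c_\theta$ recedes as $\theta\to\infty$.
Consequently, every estimator that is consistent at all IS distributions has latent bias $\theta-\theta^*\to\infty$.
\end{theorem}

The argument is in the spirit of Bahadur and Savage's result for the mean \cite{bahadur}.
The additional point is that the contaminated distribution can be kept inside the IS class.
The theorem is compatible with the analysis in \cite{kw}, which assumes consistency only at the target distribution.
It shows that such an assumption cannot be extended to the whole class while keeping the latent bias bounded.

\subsection{Matrix IS distance}
\begin{corollary}\label{cor:latent}
Let $f$ be \eqref{eq:exp} with $0<\alpha\le(m-1)/2$.
For any matrix IS distribution, put $\eta=\E[\exp(-\alpha d_{\rm LD}(\bm X,\bm\Theta^*))]$.
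If $\varepsilon<\eta/(1+\eta)$, then along every receding sequence of contaminations, the minimizers of $\E_{\tilde p}[f(d_{\rm LD}(\bm X,\bm\Theta))]$ exist and converge to $\bm\Theta^*$.
\end{corollary}

Since $\eta\to1$ as $\alpha\to0$, every $\varepsilon<1/2$ is covered by a sufficiently small $\alpha$, depending on $g$.
The contamination may contain both very large and nearly singular matrices.

\section{Asymptotic property}
Theorem \ref{thm:upper} is a statement about the expected objective function.
Its sample version needs no further assumptions.

\begin{theorem}\label{thm:asym}
Let $f=f_a$ with $a$ sufficiently large, and put $\rho=f_a\circ D$ and $Y=\log(X/\theta^*)$.
For every IS distribution, $\hat\theta\to\theta^*$ almost surely and
\begin{align*}
\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N\left(0,\ \theta^{*2}\frac{I}{J^2}\right),
\end{align*}
where $I=\E[\rho'(Y)^2]<\infty$ and $0<J=\E[\rho''(Y)]<\infty$.
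\end{theorem}

The sample mean, obtained from a linear $f$, is also consistent at every IS distribution.
However, its influence is linear and its variance can be infinite, as it is for $g(z)=(1+z)^{-3/2}$.

\section{Conclusion}
We determined the least growth of $f$ that is compatible with consistency over the IS distributions.
It is the product of all iterated logarithms, and it excludes bounded influence.
No estimator that is consistent over this class has bounded latent bias.
Robust estimation of the scalar IS parameter therefore needs a restriction on the generator, such as monotonicity, whereas no restriction is needed in the matrix case.
The function \eqref{eq:fa} serves to establish the optimal order, and we have not tried to make its constant $a$ practical.
We leave open the corresponding problem for sums of coordinatewise IS distances.

\appendix
\subsection{Proof of Proposition \ref{prop:mah}}
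We may take $\bm\Sigma=\bm I$ and $\bm\theta^*=\bm0$.
Put $\rho(\bm x)=f(\|\bm x\|^2)$ and $h(\bm x)=g(\|\bm x\|^2)$, where $0\le g\in C_c^\infty(0,\infty)$.
With $\nabla^2$ denoting the Laplacian, integration by parts gives
\begin{align*}
C\,\nabla^2R(\bm0)=\int\rho\,\nabla^2h\,d\bm x=-c_d\int_0^\infty z^{d/2}f'(z)g'(z)\,dz,\qquad c_d>0.
\end{align*}
If $f$ is universal, this is nonnegative for all such $g$, so $z^{d/2}f'(z)$ is nondecreasing.

Conversely, under this condition the same identity shows that the rotation-invariant distribution $\nabla^2\rho$ is nonnegative away from the origin.
At the origin, $\rho$ attains its minimum and hence satisfies the sub-mean inequality.
Thus $\rho$ is subharmonic.
Then $R$ is subharmonic and radial, which implies $R(\bm\theta)\ge R(\bm0)=0$.
\qed

\subsection{Details of the IS distribution and the function $\Lambda$}
For $z>0$, let $y_-<0<y_+$ be the solutions of $D(y)=z$, and put
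\begin{align*}
x_\pm=e^{y_\pm},\qquad A=x_+-1=D'(y_+),\qquad B=1-x_-=-D'(y_-),\qquad V=y_+-y_-.
\end{align*}
The equations $D(y_\pm)=z$ give
\begin{align}
A=z+y_+,\qquad -y_-=z+B,\qquad V=A+B=x_+-x_-.\label{eq:AB}
\end{align}
As $z$ increases, $V$ increases from $0$ to $\infty$.
Since $x_+/x_-=e^V$, we have $x_++x_-=V\coth(V/2)>2$ and $x_+x_-=(V/2)^2/\sinh^2(V/2)<1$.
Also, $D(y)\ge y^2/2$ for $y\ge0$, so $y_+\le\sqrt{2z}\le1+z$.
These facts imply
\begin{align}
0<B<1,\qquad 1<A/B<x_+\le2(1+z).\label{eq:ABbounds}
\end{align}

The variable $Y=\log(X/\theta^*)$ has density $g(D(y))/C$.
Substituting $z=D(y)$ on each half-line, as in \cite{kw}, gives for nonnegative or integrable $\xi$
\begin{align}
\E[\xi(Y)]=\frac1C\int_0^\infty\frac{g(z)}{AB}\left[A\xi(y_-)+B\xi(y_+)\right]dz.\label{eq:mix}
\end{align}
Since $Ax_-+Bx_+=A+B$, we have $\E[e^Y]=1$ for every generator.
For the loss $\rho(\log(x/\theta))$ and $s=\log(\theta^*/\theta)$, we obtain
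\begin{align}
R(\theta)&=\frac1C\int_0^\infty\frac{g(z)}{AB}\Delta_z(s)\,dz,\label{eq:R}\\
\Delta_z(s)&=A[\rho(y_-+s)-\rho(y_-)]+B[\rho(y_++s)-\rho(y_+)].\nonumber
\end{align}

The function $\Lambda$ is continuous, nondecreasing and unbounded.
It is smooth except at the discrete points $e,e^e,\dots$, and derivatives below are taken away from the corresponding points.
The function $\kappa(t)=t\Lambda'(t)/\Lambda(t)$ vanishes for $t<e$ and satisfies $\kappa(t)=(1+\kappa(\log t))/\log t$ for $t>e$.
Thus $\kappa(t)=1/\log t$ on $(e,e^e)$, and induction gives $\kappa\le2/e$ beyond $e^e$.
Therefore,
\begin{align}
0\le\kappa\le1,\qquad \frac1{\log t}\le\kappa(t)\le\frac2{\log t}\quad(t>e).\label{eq:kappa}
\end{align}
In particular,
\begin{align}
\Lambda(\lambda t)\ge\lambda\Lambda(t)\qquad(0\le\lambda\le1).\label{eq:scale}
\end{align}

\subsection{Proof of Theorem \ref{thm:lower}}
By \eqref{eq:R} and continuity in $z$, universality implies $\Delta_z(s)\ge0$ for all $z>0$ and all $s$.

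\subsubsection{Form of the loss}
The condition $\Delta_z'(0)=0$ reads $\rho'(y_+)/A=-\rho'(y_-)/B$.
Hence $\rho(y_+)$ and $\rho(y_-)$ have the same derivative in $z$.
They also have the same limit as $z\to0$, so $\rho=f\circ D$ with $f\in C[0,\infty)\cap C^1(0,\infty)$.
Since $\Lambda$ is unbounded, we may subtract a constant and assume $f(0)=0$.

For $0\le g\in C_c^\infty(0,\infty)$, put $h=g\circ D$.
The smooth function $s\mapsto\int\rho(y)h(y-s)dy$ is minimized at zero, so
\begin{align*}
0\le\int\rho h''dy=-\int\rho'h'dy=-\int_0^\infty f'(z)V(z)g'(z)\,dz.
\end{align*}
It follows that $f'V$ is nondecreasing.
Since $f'V=\rho'(y_+)-\rho'(y_-)\to0$ as $z\to0$, we also have $f'\ge0$.

\subsubsection{Growth of $f$}
The inequality $\Delta_z(-y_-)\ge0$ is $Bf(D(V))\ge Vf(z)$.
Since $B<1$ and $D(V)<e^V$, it gives $f(e^V)\ge Vf(z)$.
By \eqref{eq:AB},
\begin{align}
z=V-y_+-B\ge V-\log(1+V)-1\ge V/2\qquad(V\ge6).\label{eq:V2z}
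\end{align}
Writing $V=2w$, we obtain $f(e^{2w})\ge2wf(w)$ for all $w\ge3$.
On the other hand, \eqref{eq:Lambda} and \eqref{eq:kappa} give
$\Lambda(e^{2w})=2w\Lambda(2w)\le2w\Lambda(w)e^{2/\log w}$.
Therefore,
\begin{align}
\frac{f(e^{2w})}{\Lambda(e^{2w})}\ge e^{-2/\log w}\,\frac{f(w)}{\Lambda(w)}\qquad(w\ge3).\label{eq:rec}
\end{align}
Choose $z_0\ge3$ with $f(z_0)>0$.
Every $z\ge z_0$ occurs in a sequence $w_{j+1}=e^{2w_j}$ with $w_0\in[z_0,e^{2z_0})$.
Along such a sequence, $\log w_j\ge2^j$.
Iterating \eqref{eq:rec} yields
\begin{align*}
\frac{f(z)}{\Lambda(z)}\ge e^{-4}\frac{f(z_0)}{\Lambda(e^{2z_0})}>0\qquad(z\ge z_0).
\end{align*}

\subsubsection{Growth of $f'$}
Since $f'V$ is nondecreasing and $V(t)>t$, \eqref{eq:V2z} gives, for large $z$,
\begin{align*}
f(z)-f(1)\le f'(z)V(z)\int_1^z\frac{dt}{V(t)}\le2zf'(z)\log z.
\end{align*}
The second bound now follows from the first and $\Lambda(z)/\log z=\Lambda(\log z)$.
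\qed

\subsection{Proof of Theorem \ref{thm:upper}\label{app:upper}}
Throughout the proof, $a$ exceeds an absolute constant that does not depend on $z$ or $s$.

\subsubsection{Preliminary estimates}
For $u\ge1$, put
\begin{align*}
F(u)=\int_0^{\log u}\Lambda(t)\,dt,\qquad\psi(u)=uF'(u)=\Lambda(\log u),
\end{align*}
so that $f_a(z)=F(z+a)$.
By \eqref{eq:kappa},
\begin{align}
\frac1{\log^2u}\le\frac{u\psi'(u)}{\psi(u)}\le\frac1{\log u}\qquad(u>e^e).\label{eq:psi}
\end{align}
Hence $F'(u)=\psi(u)/u$ decreases for $u\ge a$, and $f_a$ is concave.
The stated upper bounds follow from $F(u)\le\Lambda(u)$ and \eqref{eq:scale}.

For $a\le v<v'$, integrating the lower bound in \eqref{eq:psi} over $[v,\min(v',2v)]$ gives
$\log(\psi(v')/\psi(v))\ge(1-v/v')/(2\log^2(2v))$.
Since $1-e^{-x}\ge x/2$ on $[0,1]$,
\begin{align}
1-\frac{\psi(v)}{\psi(v')}\ge\frac{1-v/v'}{4\log^2(2v)}.\label{eq:gain}
\end{align}
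Integrating \eqref{eq:scale} gives
\begin{align}
\psi(u)\le\frac{2F(u)}{\log u},\qquad F(r)\ge\left(\frac{\log r}{\log u}\right)^2F(u)\qquad(1<r\le u).\label{eq:F}
\end{align}
Finally, for $s>e^e$, the derivative of $F(e^s)-sF(s)$ equals
\begin{align*}
\int_0^{\log s}[\Lambda(\log s)-\Lambda(t)]\,dt-\Lambda(\log s)\ge(e-1)\Lambda(\log s)-e,
\end{align*}
where we kept only the integral over $[0,e]$.
The right side tends to infinity, so
\begin{align}
F(e^s)\ge sF(s)\qquad\text{for all sufficiently large }s.\label{eq:Frec}
\end{align}

\subsubsection{An identity for the derivative}
Let $\rho=f_a\circ D$.
Since $|\rho'(y)|\le f_a'(0)(1+e^y)$ and $\E[e^Y]=1$, $R(\theta)$ is finite for every generator.
By \eqref{eq:R}, it suffices to show that $\Delta_z(s)>0$ for all $z>0$ and $s\ne0$.
Put
\begin{align*}
u=a+z,\qquad q=e^s,\qquad u_\pm=a+D(y_\pm+s).
\end{align*}
Then
\begin{align*}
\Delta_z'(s)=B(qx_+-1)\frac{\psi(u_+)}{u_+}-A(1-qx_-)\frac{\psi(u_-)}{u_-}.
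\end{align*}
This is negative for $s\le-y_+$ and positive for $s\ge-y_-$.
We may therefore assume $-y_+\le s\le-y_-$.
By \eqref{eq:ABbounds} and the fact that $D$ is $1$-Lipschitz on $(-\infty,0]$,
\begin{align}
y_+\le2\log u\le\sqrt u,\qquad|u_--u|\le|s|.\label{eq:basic}
\end{align}
We have $u_+=u+D(s)+(q-1)A$ and $u_-=u+D(s)-(q-1)B$.
Thus $u_+-u_-=(q-1)V$ has the sign of $s$.
Expanding the products and using $A=z+y_+$, we find
\begin{align*}
B(qx_+-1)u_--A(1-qx_-)u_+=(u_+-u_-)K,
\end{align*}
where
\begin{align*}
K=u+D(s)+(q-1)(A-B)-qAB=a-1-(s+y_+)+B+qx_+x_-.
\end{align*}
With $N=A(1-qx_-)/u_-\ge0$, this gives
\begin{align}
\frac{\Delta_z'(s)}{\psi(u_+)}=\frac{(u_+-u_-)K}{u_+u_-}+N\left(1-\frac{\psi(u_-)}{\psi(u_+)}\right).\label{eq:key}
\end{align}

\subsubsection{The range $s\le\sqrt u$}
We show that $\Delta_z'(s)$ has the sign of $s$ for $s\ne0$.
The second term of \eqref{eq:key} has that sign or vanishes, so the claim holds if $K>0$.

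Suppose that $K\le0$, and put $t=s+y_+$.
Then $a-1<t\le2\sqrt u$ and $|K|\le t$.
In particular $a\le3\sqrt u$, so $A>z\ge u/2$.
By \eqref{eq:basic}, $u/2\le u_-\le3u/2$.
Also, $qx_-\le e^{\sqrt u-z}\le1/2$.
Hence $N\ge1/6$.

Let $v=\min(u_+,u_-)$ and $v'=\max(u_+,u_-)$.
From $u_+\ge t^2/2$ and $u_-\ge u/2\ge t^2/8$, we get $|K|\le3\sqrt v$.
The absolute value of the first term of \eqref{eq:key} is therefore at most $3(1-v/v')/\sqrt v$.
For either sign of $s$, the absolute value of the second term is at least
\begin{align*}
\frac16\left(1-\frac{\psi(v)}{\psi(v')}\right)\ge\frac{1-v/v'}{24\log^2(2v)}
\end{align*}
by \eqref{eq:gain}.
Since $v\ge a$ is large, the second term dominates, and the claim follows.
As $\Delta_z(0)=0$, we conclude that $\Delta_z(s)>0$ for nonzero $s\in[-y_+,\min(\sqrt u,-y_-)]$.

\subsubsection{The range $\sqrt u\le s\le-y_-$}
Put $r=u-s$.
Since $s<z+1$, we have $r>a-1$ and $A>z\ge1$.
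Moreover,
\begin{align*}
u_-\ge r,\qquad u_+\ge e^s,\qquad B\ge1-e^{-s},\qquad A\le u+2\log u.
\end{align*}
Here the second inequality follows from $Ae^s\ge A(1+s)\ge y_++s$.
By \eqref{eq:Frec},
$BF(u_+)\ge(1-e^{-s})sF(s)\ge sF(s)-F(u)$.
Consequently,
\begin{align}
\Delta_z(s)&=BF(u_+)-BF(u)-A[F(u)-F(u_-)]\nonumber\\
&\ge sF(s)-u[F(u)-F(r)]-3F(u)\log u.\label{eq:far}
\end{align}

If $s\le u/2$, then \eqref{eq:F} gives $F(s)\ge F(u)/4$ and $u[F(u)-F(r)]\le2s\psi(u)\le4sF(u)/\log u$.
Thus
\begin{align*}
\frac{\Delta_z(s)}{F(u)}\ge s\left(\frac14-\frac4{\log u}\right)-3\log u>0,
\end{align*}
because $s\ge\sqrt u$ and $u\ge a$ is large.

If $s>u/2$, the first two terms on the right of \eqref{eq:far} equal $uF(r)-rF(u)-s[F(u)-F(s)]$.
We have $s[F(u)-F(s)]\le r\psi(u)\le2rF(u)/\log u$.
Since $(\log t)^2/\sqrt t$ decreases for $t\ge e^4$, \eqref{eq:F} also gives $F(r)\ge\sqrt{r/u}\,F(u)$.
Using $1\le r<u/2$, we obtain
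\begin{align*}
\frac{\Delta_z(s)}{F(u)}\ge\sqrt{ru}\left(1-\frac{1+2/\log u}{\sqrt2}\right)-3\log u>0.
\end{align*}
This proves the theorem.
\qed

\subsubsection{Example: power function}
Let $0<\beta<1$ and assume in addition that $\log a\ge1/\beta$.
By \eqref{eq:psi}, the ratio $u^{\beta-1}/F'(u)=u^\beta/\psi(u)$ is nondecreasing on $[a,\infty)$.
Hence \eqref{eq:pow} is a strictly increasing convex function of $f_a$.
Jensen's inequality with weights $A/V$ and $B/V$ shows that it inherits $\Delta_z(s)>0$.
Its derivative is bounded, so $R(\theta)$ is finite and it is strictly universal.

\subsection{Proof of Theorem \ref{thm:matrix}}
By congruence invariance, we may take $\bm\Theta^*=\bm I$.
Write $T(\bm X)=d_{\rm LD}(\bm X,\bm I)$ and $k_0=(m-1)/2$.
The sublevel sets of $T$ are compact and its only critical point is $\bm I$.
Thus the image of $\mu$ under $T$ is locally finite and absolutely continuous.

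Fix $\bm\Theta\ne\bm I$, and let $q_1,\dots,q_m$ be the eigenvalues of $\bm\Theta^{-1}$.
Let $\nu$ be the image under $T$ of the signed measure
$\left[1-e^{-\alpha(d_{\rm LD}(\bm X,\bm\Theta)-T(\bm X))}\right]\mu(d\bm X)$.
Then
\begin{align}
R(\bm\Theta)=\frac1{\alpha C}\int_0^\infty g(z)e^{-\alpha z}\,\nu(dz).\label{eq:Rnu}
\end{align}
We determine the sign of $\nu$ through its Laplace transform.

For $k>k_0$ and positive definite $\bm M$, the multivariate gamma integral \cite[Sec. 2.1]{muirhead} states that
\begin{align*}
\int e^{-\tr(\bm M\bm X)}(\det\bm X)^k\mu(d\bm X)=\frac{\Gamma_m(k)}{(\det\bm M)^{k}},\qquad
\Gamma_m(k)=\pi^{m(m-1)/4}\prod_{j=0}^{m-1}\Gamma\left(k-\frac j2\right).
\end{align*}
Therefore, if $k>k_0$ and $k+\alpha(q_j-1)>0$ for all $j$, we have the absolutely convergent transform
\begin{align}
\int_0^\infty e^{-kz}\nu(dz)=Z(k)\left(1-e^{-U(k)}\right),\label{eq:lap}
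\end{align}
where
\begin{align*}
Z(k)=\int e^{-kT}d\mu=\left(\frac ek\right)^{mk}\Gamma_m(k),\qquad
U(k)=\sum_{j=1}^m\left[k\log\left(1+\frac{\alpha(q_j-1)}k\right)-\alpha\log q_j\right].
\end{align*}

\subsubsection{Necessity}
Suppose that $\alpha>k_0$, and take $q_j=2$ for all $j$.
Then \eqref{eq:lap} holds for every $k>k_0$.
The function $U$ is strictly increasing and $U(\alpha)=0$, so \eqref{eq:lap} is negative for $k_0<k<\alpha$.
Hence $\nu$ is not a nonnegative measure on $(0,\infty)$.
By \eqref{eq:Rnu}, some smooth compactly supported generator has $R(\bm\Theta)<0$.

\subsubsection{Sufficiency}
Suppose that $0<\alpha\le k_0$, so that $m\ge2$ and \eqref{eq:lap} holds for all $k>k_0$.
Put $\lambda=k-\alpha$.
We write \eqref{eq:lap} as the product of $(1-e^{-U(k)})/\lambda$ and $\lambda Z(k)$, and show that each factor is the transform of a nonnegative measure.

Differentiation in $q_j$ shows that
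\begin{align*}
U(k)=\sum_{j=1}^m\int_{\min(1,q_j)}^{\max(1,q_j)}\frac{\lambda}{\lambda+\alpha v}\,\frac{\alpha|v-1|}{v}\,dv.
\end{align*}
The factor $\lambda/(\lambda+\alpha v)$ is one minus the Laplace transform, at $\lambda$, of the exponential distribution with rate $\alpha v$.
The remaining weight has finite positive total mass.
Thus $e^{-U(k)}=\E[e^{-\lambda S}]$ for a compound Poisson variable $S$ whose jumps are mixtures of exponential variables.
In particular, $\Pr(S>t)>0$ for all $t\ge0$, and
\begin{align}
\frac{1-e^{-U(k)}}{\lambda}=\int_0^\infty e^{-kt}e^{\alpha t}\Pr(S>t)\,dt.\label{eq:tail}
\end{align}

Next, put $W(k)=(k-k_0)Z(k)$.
The classical formulas
\begin{align*}
\frac{\Gamma'(x)}{\Gamma(x)}=\int_0^\infty\left(\frac{e^{-t}}t-\frac{e^{-xt}}{1-e^{-t}}\right)dt,\qquad
\log k=\int_0^\infty\frac{e^{-t}-e^{-kt}}t\,dt
\end{align*}
give
\begin{align*}
-\frac{W'(k)}{W(k)}
&=m\log k-\sum_{j=0}^{m-1}\frac{\Gamma'(k-j/2)}{\Gamma(k-j/2)}-\frac1{k-k_0}\\
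&=\int_0^\infty e^{-kt}\left[\frac{\sum_{j=0}^{m-2}e^{jt/2}+e^{(m-3)t/2}}{1-e^{-t}}-\frac mt\right]dt.
\end{align*}
For $m\ge3$, the numerator in the bracket is at least $m$, so the bracket is nonnegative.
For $m=2$, the bracket equals $(1-e^{-t/2})^{-1}-2/t\ge0$.
Thus $-W'/W$ is completely monotone on $(k_0,\infty)$.
Applying Leibniz's rule to $-W'=W\cdot(-W'/W)$ shows by induction that $W$ is completely monotone as well.
By Bernstein's theorem \cite[Sec. XIII.4]{feller}, $W$ is the Laplace transform of a nonnegative measure on $[0,\infty)$.
Hence so is
\begin{align*}
\lambda Z(k)=W(k)+(k_0-\alpha)Z(k).
\end{align*}
Call the latter measure $\omega$.
For every $\delta>0$, we have $Z(k)\ge e^{-k\delta}\mu\{T\le\delta\}$ with $\mu\{T\le\delta\}>0$.
So the transform of $\omega$ does not decay exponentially, and the support of $\omega$ contains zero.

By \eqref{eq:lap}, \eqref{eq:tail} and the uniqueness of Laplace transforms, $\nu$ has density
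\begin{align*}
\int_{[0,z]}e^{\alpha(z-t)}\Pr(S>z-t)\,\omega(dt)>0\qquad(z>0).
\end{align*}
Now \eqref{eq:Rnu} gives $R(\bm\Theta)>0$ for every generator.
\qed

\subsection{Proof of Theorem \ref{thm:latent}}
We work with $Y=\log(X/\theta^*)$, whose target density is $h=(g\circ D)/C$.
Let $\sigma$ be the involution of $\mathbb{R}$ that fixes zero and exchanges $y_-(z)$ and $y_+(z)$.
Put $\tau=\log(\theta/\theta^*)>0$ and $\sigma_\tau(y)=\tau+\sigma(y-\tau)$.
A density of $Y$ that is invariant under $\sigma_\tau$ is a function of $D(y-\tau)$, and hence defines an IS distribution with parameter $\theta$.

A change of variables gives
\begin{align*}
M_\tau:=\int h(\sigma_\tau(y))\,dy=\int h(y)|\sigma'(y-\tau)|\,dy.
\end{align*}
By \eqref{eq:ABbounds}, $|\sigma'(y_-)|=B/A<1$ and $|\sigma'(y_+)|=A/B<e^{y_+}$.
Thus $|\sigma'(y-\tau)|\le1+e^y$, which is integrable under $h$.
For fixed $y$, it tends to zero as $\tau\to\infty$, because $B/A<1/z$.
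Dominated convergence gives $M_\tau\to0$.

For large $\tau$, define the contamination by the following probability density of $Y$:
\begin{align*}
\frac{1-\varepsilon}{\varepsilon}\,h(\sigma_\tau(y))+\left(1-\frac{1-\varepsilon}{\varepsilon}M_\tau\right)h(y-\tau).
\end{align*}
The mass of the first term tends to zero and the second term moves to $+\infty$, so the contamination recedes.
The contaminated density is
\begin{align*}
(1-\varepsilon)\left[h(y)+h(\sigma_\tau(y))\right]+\left[\varepsilon-(1-\varepsilon)M_\tau\right]h(y-\tau),
\end{align*}
which is invariant under $\sigma_\tau$.
An estimator that is consistent at all IS distributions therefore converges to $\theta$ under it.
\qed

\subsection{Proof of Corollary \ref{cor:latent}}
Let $H(\bm\Theta)$ and $H_j(\bm\Theta)$ be the expectations of $\exp(-\alpha d_{\rm LD}(\bm X,\bm\Theta))$ under the target and the $j$th contamination.
Both are continuous with values in $[0,1]$.
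By Theorem \ref{thm:matrix}, $H$ attains its maximum $\eta$ only at $\bm\Theta^*$.
By dominated convergence, $H\to0$ as $\bm\Theta$ leaves every compact set of positive definite matrices.

We must maximize $(1-\varepsilon)H+\varepsilon H_j$.
Every point at which this function is at least its value at $\bm\Theta^*$ satisfies $H\ge\eta-\varepsilon/(1-\varepsilon)>0$.
This inequality defines a compact set that does not depend on $j$, so maximizers exist and lie in that set.
The minimum of $d_{\rm LD}(\bm X,\cdot)$ over the set tends to infinity as $d_{\rm LD}(\bm X,\bm\Theta^*)\to\infty$.
Hence $H_j\to0$ uniformly on it.
Any maximizers $\bm\Theta_j$ therefore satisfy $H(\bm\Theta_j)\to\eta$, which implies $\bm\Theta_j\to\bm\Theta^*$.
\qed

\subsection{Proof of Theorem \ref{thm:asym}}
The variable $\hat s=\log(\theta^*/\hat\theta)$ minimizes
$R_n(s)=n^{-1}\sum_i[\rho(Y_i+s)-\rho(Y_i)]$.
Since $|\rho'(y)|\le f_a'(0)(1+e^y)$, $R_n$ converges almost surely to its expectation, uniformly on compact sets.
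By Theorem \ref{thm:upper}, the limit has its unique minimum at zero.
For consistency, it remains to show that $\hat s$ is eventually bounded.

Choose $b$ with $\Pr(|Y|\le b)>1/2$, and let $M=\max_{|y|\le b}\rho(y)$.
Almost surely, at least half of the $Y_i$ lie in $[-b,b]$ for all large $n$.
For $s>0$, we have $D(y+s)\ge D(y)-s$, so concavity gives $\rho(y+s)-\rho(y)\ge-f_a(s)$.
Hence, for large $s$,
\begin{align*}
R_n(s)\ge\tfrac12[\rho(s-b)-M]-f_a(s).
\end{align*}
The right side tends to infinity because $\log u\le F(u)\le\log^2u$ for $u\ge e$.
For $s<0$, we have $\rho(y+s)-\rho(y)\ge-\rho(y)\bm1\{y>0\}$.
Hence, for large $-s$,
\begin{align*}
R_n(s)\ge\tfrac12[\rho(s+b)-M]-\frac1n\sum_{i=1}^n\rho(Y_i)\bm1\{Y_i>0\}.
\end{align*}
The last average converges to a finite limit because $\E[e^Y]=1$, while $\rho(s+b)\to\infty$ as $s\to-\infty$.
Since $R_n(0)=0$, $\hat s$ is eventually bounded, and so $\hat s\to0$ almost surely.

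With $u=a+D(y)$, we have
\begin{align*}
\rho'(y)=F'(u)(e^y-1),\qquad\rho''(y)=F''(u)(e^y-1)^2+F'(u)e^y.
\end{align*}
Here $e^y\le2u$, $|F''(u)|\le\psi(u)/u^2$ and $\psi(u)\le\log u$.
Thus $|\rho'(y)|$ and $|\rho''(y)|$ are bounded by a constant times $1+\max(y,0)$.
This bound has all moments, so $I$ and $J$ are finite.
For almost every $z$, with $u=a+z$, \eqref{eq:psi} and $AB\le u+2\log u$ give
\begin{align*}
A\rho''(y_-)+B\rho''(y_+)&=V\left[F'(u)+ABF''(u)\right]\\
&\ge VF'(u)\left[1-\left(1+\frac{2\log u}u\right)\left(1-\frac1{\log^2u}\right)\right]>0.
\end{align*}
By \eqref{eq:mix}, $J>0$.
The same formula gives $\E[\rho'(Y)]=0$.

The estimation equation can be written as
\begin{align*}
0=\frac1n\sum_{i=1}^n\rho'(Y_i)+\hat s\cdot\frac1n\sum_{i=1}^n\int_0^1\rho''(Y_i+t\hat s)\,dt.
\end{align*}
The function $\rho''$ is continuous outside a discrete set, and $Y$ has a density.
Dominated convergence therefore gives $\E[\sup_{|t|\le\delta}|\rho''(Y+t)-\rho''(Y)|]\to0$ as $\delta\to0$.
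It follows that the second average converges to $J$.
The central limit theorem yields $\sqrt n\,\hat s\xrightarrow{d}N(0,I/J^2)$, and the delta method applied to $\hat\theta=\theta^*e^{-\hat s}$ completes the proof.
\qed

\end{document}
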